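# Learning under Adversarial Perturbations Is Independent of ZFC, Even for Borel-Parametrized Classes with Simple Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a margin class of small VC-dimension guarantees adversarially robust learnability for Borel-parametrized hypothesis classes. For the binary loss, this regularity condition settles all measurability issues. For the robust loss, we show that the answer is independent of ZFC: it is positive if and only if every $\mathbf\Sigma^1_2$ set of reals is Lebesgue measurable. The equivalence already holds on the real line, with intervals as perturbation sets. It holds for proper learning of one fixed class of VC-dimension 1, and for unrestricted (improper) learning of one fixed class whose robust loss class has VC-dimension at most 2. We also show that a margin oracle restores learnability in ZFC, whereas finite unlabeled samples do not.

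## 1. Introduction

We study when a simple margin class makes robust learning possible. A classifier incurs robust loss on an example if it mislabels the example, or if the example lies in its *margin area*, where some admissible perturbation changes the prediction. Ashtiani, Pathak and Urner (2020) introduced the class of these margin areas. Their Theorem 7 states that robust empirical risk minimization (RERM) is an agnostic learner whenever the hypothesis class and its margin class both have finite VC-dimension.

Like every application of the VC theorem, this presupposes some regularity. The customary condition is that the hypotheses are indexed by a parameter $\theta$ and that $h_\theta(x)$ is a Borel function of $(\theta,x)$. For the binary loss, nothing more is needed. Ashtiani et al. noticed that perturbations raise a further issue, since a margin area can be non-measurable, and they resolved it by taking open balls as perturbation sets. This leads to our question:

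> *For a Borel-parametrized class under perturbations in open balls, does finite VC-dimension of the class and of its margin class imply proper robust learnability?*

We show that the standard axioms of set theory (ZFC) do not decide this question, and we identify the axiom that is equivalent to a positive answer.

The cause is an alternation of quantifiers. A sample is misleading if *there exists* a bad hypothesis that is correct on *all* perturbations of the sample points. Sets defined in this way lie on the level $\mathbf\Sigma^1_2$ of the projective hierarchy, where ZFC no longer decides measurability. On its own, this only obstructs the usual proof. Our main construction turns a single non-measurable $\mathbf\Sigma^1_2$ set into the failure of *every* learner, although each margin area involved is either cofinite or a ray.

### 1.1 Related work

Robust learning through the VC-dimension of the loss class goes back to Cullina et al. (2018). Montasser et al. (2019) showed that VC-classes may require improper robust learners. Montasser (2026) and Hanneke & Shaeiri (2026) recently obtained optimal improper rates. The latter work assumes a measurable RERM rule. Measurability of the robust loss of a single classifier is treated by Ashtiani et al. (2020, Appendix B) and by Pydi & Jog (2021).

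For the binary loss, a VC-class with no regular parametrization can defeat *some* empirical risk minimizer. This was shown under the continuum hypothesis (Durst & Dudley, 1981; Blumer et al., 1989; see also Pestov, 2011) and recently in ZFC (Campos et al., 2026). A Borel parametrization excludes all such examples (Dudley, 1999; Krapp & Wirth, 2024; Gupta, 2026).

Closest to our work are results on undecidable learnability. Ben-David et al. (2019) gave the first, for a family of infinite VC-dimension whose learnability depends on the size of the continuum. Hart (2019) objected that this problem is provably unlearnable once learners must be Borel measurable. Independence has since been shown for bandit learning (Hanneke & Yang, 2023) and proper multiclass learning (Asilis et al., 2025). Most recently, it was shown for deterministic proper learning from positive examples, at VC-dimension two (Ben-David et al., 2026).

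Our result concerns fully labeled binary classification with a Borel-parametrized class, whose loss class provably has VC-dimension at most two. It persists if improper or randomized learners are allowed, and also if learners must be universally measurable. We know of no earlier independence result with these features.

### 1.2 Outline and summary of contributions

**Problem setup.** Section 2 fixes the model and the measurability axiom, which we call LM.

**The exact strength of the margin condition.** In Section 3 we show that the RERM guarantee for Borel-parametrized classes is equivalent to LM. So are the proper learnability of one class and the unrestricted learnability of another (Thm. 4).

**Margin oracles versus unlabeled data.** In Section 4 we show, for open balls and in ZFC, that a margin oracle gives proper agnostic learning at the usual VC rate (Thm. 13). Finite unlabeled samples cannot take its place.

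**Other relaxations.** The dependence on LM also disappears with any positive tolerance (Thm. 14), under robust realizability (Thm. 15), and for improper learning when the class itself has finite VC-dimension (Thm. 16).

The proofs of the last two theorems are in the appendix. All others are given in the main text.

## 2. Setup and Definitions

Let $X$ be a Polish space and $Z=X\times\{0,1\}$. Distributions are completed Borel probability measures on $Z$. A perturbation type assigns to each $x$ a set $\mathcal U(x)\ni x$. For a hypothesis $h:X\to\{0,1\}$, put

$$\mathrm{err}_h=\{(x,y):h(x)\ne y\},\qquad \mathrm{mar}_h=\{(x,y):\exists u\in\mathcal U(x),\ h(u)\neq h(x)\}.$$

The *loss region* of $h$ is $\mathrm{err}_h\cup\mathrm{mar}_h$. Its weights under a distribution $P$ and under a sample $S$ are the robust losses $\mathcal L^{\mathcal U}_P(h)$ and $\mathcal L^{\mathcal U}_S(h)$. We write $\mathcal L^{\mathcal U}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L^{\mathcal U}_P(h)$. An RERM is any rule that returns a minimizer of $\mathcal L^{\mathcal U}_S$ in $\mathcal H$.

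The margin areas of the members of $\mathcal H$ form its *margin class*, and their loss regions form its *loss class*. Throughout, $v\ge1$ is an upper bound on the VC-dimension of the loss class. If $\mathcal H$ and its margin class have VC-dimension at most $D\ge 1$, we may take $v=10D$. Indeed, by Sauer's lemma the loss class has at most $(10e)^{2D}<2^{10D}$ traces on $10D$ points.

**Definition 1 (Learnability).** A class $\mathcal H$ is *agnostically learnable* if there are a function $\mathcal A$ from samples to hypotheses and sizes $m(\epsilon,\delta)$ with the following property. For every $P$ and $m\geq m(\epsilon,\delta)$, with probability at least $1-\delta$ over $S\sim P^m$,
$$\mathcal L^{\mathcal U}_P(\mathcal A(S))\le \mathcal L^{\mathcal U}_P(\mathcal H)+\epsilon.$$
The learner is *proper* if its outputs lie in $\mathcal H$. In the *realizable case*, only distributions with $\mathcal L^{\mathcal U}_P(\mathcal H)=0$ are considered.

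We do not require learners to be measurable. As in Krapp & Wirth (2024), an event holds "with probability at least $1-\delta$" if it contains a Borel set of at least that measure.

We use two standard facts (Dudley, 1999). Both concern a family of sets of VC-dimension at most $v$ and a sample size $m\ge C(v+\log(1/\delta))/\epsilon^2$, where $C$ is a large absolute constant. A *swap* of a pair $(S,S')\in Z^m\times Z^m$ exchanges the $i$-th entries of $S$ and $S'$ for all $i$ in some subset of $[m]$.

- **(V1)** For every fixed pair, at most a $\delta/2$ fraction of the $2^m$ swaps make the two empirical weights of some set differ by more than $\epsilon/2$.
- **(V2)** For a *countable* family of Borel sets, with probability at least $1-\delta/2$, all empirical weights are within $\epsilon$ of the true weights.

### 2.1 Borel pairs and the axiom LM

**Definition 2 (Borel pair).** We call $(\mathcal H,\mathcal U)$ a *Borel pair* if $\mathcal H=\{h_\theta:\theta\in\Theta\}$ for a Polish space $\Theta$, the map $(\theta,x)\mapsto h_\theta(x)$ is Borel, and the set $\{(x,u):u\in\mathcal U(x)\}$ is Borel.

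Let $\mathbf C=\{0,1\}^{\mathbb N}$. A subset of a Polish space is *analytic* if it is the projection along $\mathbf C$ of a Borel set. It is *coanalytic* if its complement is analytic, and it is $\mathbf\Sigma^1_2$ if it is the projection along $\mathbf C$ of a coanalytic set. For a Borel pair, the following relation is analytic:
$$\Lambda=\{(\theta,(x,y)):\exists u\in\mathcal U(x),\ h_\theta(u)\ne y\}.$$
Its sections $\Lambda_\theta$ are the loss regions.

We use these classical facts (Kechris, 1995, Sections 21, 31 and 35–38).

- **(D1)** Analytic and coanalytic sets are universally measurable, and they are $\mathbf\Sigma^1_2$. The analytic sets and the $\mathbf\Sigma^1_2$ sets are each closed under countable unions, countable intersections, Borel preimages and projections.
- **(D2)** There is a *universal* $\mathbf\Sigma^1_2$ set $A\subseteq\mathbf C^2$. Every $\mathbf\Sigma^1_2$ subset of a Polish space is a Borel preimage of $A$.
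- **(D3)** (Kondô uniformization.) Every $\mathbf\Sigma^1_2$ relation contains the graph of a function with the same domain, and this graph can be chosen $\mathbf\Sigma^1_2$.
- **(D4)** (Boundedness.) Every coanalytic set $R$ is an increasing union of Borel sets $R_\alpha$, $\alpha<\omega_1$, such that each analytic subset of $R$ lies in some $R_\alpha$.

**Definition 3.** LM is the statement that every $\mathbf\Sigma^1_2$ subset of $\mathbb R$ is Lebesgue measurable.

By the isomorphism theorem for measures (Kechris, 1995, 17.41), LM implies that all $\mathbf\Sigma^1_2$ subsets of Polish spaces are universally measurable. LM is false in Gödel's constructible universe. It is true under Martin's axiom together with the negation of the continuum hypothesis (Martin & Solovay, 1970). Hence, if ZFC is consistent, it neither proves nor refutes LM (Jech, 2003).

## 3. Robust Learning of Borel-Parametrized Classes

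Our main result is the following theorem of ZFC.

**Theorem 4.** *Let $X=\mathbb R$ and $\mathcal U(x)=(x-1,x+1)$. There are Borel pairs $(\mathcal H_1,\mathcal U)$ and $(\mathcal H_2,\mathcal U)$, with $\mathrm{VC}(\mathcal H_1)=1$ and with margin classes and loss classes of VC-dimension at most $2$, such that the following are equivalent.*

*(a) LM holds.*

*(b) For every Borel pair, over any Polish domain, whose loss class has VC-dimension at most $v$, every RERM is an agnostic learner with sample complexity $O\big((v+\log(1/\delta))/\epsilon^2\big)$.*

*(c) $\mathcal H_1$ is properly agnostically learnable.*

*(d) $\mathcal H_2$ is agnostically learnable, properly or not.*

Facts (D2) and (D3) have effective versions (Moschovakis, 2009), so both classes can be defined by explicit formulas. Thus each of (b), (c) and (d) is independent of ZFC, provided that ZFC is consistent. The same holds for a positive answer to the question of the introduction, which follows from (b) and implies (c).

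Clearly (b) implies (c) and (d). We first prove that (a) implies (b). We then construct the two classes and show that (c) and (d) both fail when (a) fails.

### 3.1 Learning under LM

We isolate the step of the usual double sample argument that needs measurability.

**Observation 5.** *Let $\Delta\subseteq Z^m\times Z^m$ be $P^{2m}$-measurable. Suppose that, for every pair, at most a $\delta/2$ fraction of its swaps lie in $\Delta$. Then, with probability at least $1-\delta$ over $S$, the section $\Delta_S$ has outer $P^m$-measure less than $1/2$.*

*Proof.* Swaps preserve $P^{2m}$, so averaging over them gives $P^{2m}(\Delta)\le\delta/2$. Take a Borel set $\Delta'\supseteq\Delta$ of the same measure. By Fubini's theorem and Markov's inequality, the Borel set $\{S:P^m(\Delta'_S)\ge1/2\}$ has measure at most $\delta$. ∎

*Proof of (a) ⇒ (b).* Let $m$ be as in (V1), and let
$$\Delta=\{(S,S'):\exists\theta,\ |\mathcal L^{\mathcal U}_S(h_\theta)-\mathcal L^{\mathcal U}_{S'}(h_\theta)|>\epsilon/2\}.$$
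The condition after the quantifier is a finite Boolean combination of analytic conditions $(\theta,z)\in\Lambda$. Hence $\Delta$ is $\mathbf\Sigma^1_2$, and it is measurable by LM.

Suppose that some $\theta$ satisfies $|\mathcal L^{\mathcal U}_S(h_\theta)-\mathcal L^{\mathcal U}_P(h_\theta)|>\epsilon$. Chebyshev's inequality for this $\theta$ shows that $\Delta_S$ contains a set of measure at least $1/2$. By (V1) and Observation 5, with probability at least $1-\delta$ there is no such $\theta$. In that event every RERM has excess loss at most $2\epsilon$. ∎

**Remark 6.** Under LM there is even a universally measurable RERM. For each $I\subseteq[m]$, apply (D3) to the coanalytic relation between $S$ and $\theta$ stating that $h_\theta$ has no robust loss on the entries indexed by $I$. Given $S$, use the first set $I$ of maximum size whose function is defined at $S$. Preimages of Borel sets under this rule are Boolean combinations of $\mathbf\Sigma^1_2$ sets. So Theorem 4 remains true if (c) and (d) ask for universally measurable learners.

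### 3.2 Constructing the classes

Call a set *thick* for a Borel probability measure if it meets every Borel set of positive measure. The following is well known (Fremlin, 2001, 254L).

**Observation 7.** *A finite or countable product of thick subsets $A_1,A_2,\dots$ of Polish spaces is thick for the product measure.*

*Proof.* By regularity, it suffices to meet every closed set $K$ of positive measure. The points $x_1$ whose section $K_{x_1}$ has positive measure form a Borel set of positive measure, so one of them lies in $A_1$. Repeat with $K_{x_1}$ to choose $x_2\in A_2$, and so on. Every initial segment of $(x_1,x_2,\dots)$ extends to a point of $K$. As $K$ is closed, it contains the sequence. ∎

We first turn one non-measurable set into continuum many disjoint thick sets. Let $\Omega\subseteq[1/4,1/2]$ be a Cantor set.

**Observation 8.** *There is a $\mathbf\Sigma^1_2$ set $B\subseteq\mathbf C\times\Omega$ whose sections $B_c$, $c\in\mathbf C$, are pairwise disjoint and have the following property. If LM fails, then there is an atomless Borel probability measure $\mu$ on $\Omega$ for which every $B_c$ is thick.*

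*Proof.* Let $W=\mathbf C^2$, and let $A\subseteq W$ be universal. Apply (D3) to the relation
$$\{((w_0,w_1),j)\in W^2\times\{0,1\}:w_j\in A\}.$$
Let $D_j$ be the set on which the resulting function takes the value $j$. Then $D_0$ and $D_1$ are disjoint $\mathbf\Sigma^1_2$ sets, and
$$D_0\supseteq A\times(W\setminus A),\qquad D_1\supseteq (W\setminus A)\times A.$$
Identify $\Omega$ with the homeomorphic space $(W^2)^{\mathbb N}$, and put $B_c=\prod_nD_{c(n)}$. These sets are pairwise disjoint, and $B$ is $\mathbf\Sigma^1_2$ by (D1).

Suppose that LM fails. Borel preimages preserve universal measurability, so $A$ is non-measurable for some Borel probability measure on $W$. Choose Borel sets $A_-\subseteq A\subseteq A_+$ attaining its inner and outer measure. Let $\nu$ be the measure conditioned on $A_+\setminus A_-$. By the choice of $A_\pm$, both $A$ and $W\setminus A$ are thick for $\nu$.

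By Observation 7, $D_0$ and $D_1$ are thick for $\nu^2$, and so every $B_c$ is thick for $\mu=(\nu^2)^{\mathbb N}$. An atom of $\mu$ would belong to every $B_c$, so there is none. ∎

A *list* of length $M\geq1$ is a tuple $t=((s_1,b_1),\dots,(s_M,b_M))$ with *positions* $s_i\in\Omega$ and *bits* $b_i\in\{0,1\}$. Let $\mathbf L$ be the Polish space of all lists. The next theorem is a definable form of Bernstein's diagonalization against closed sets.

**Theorem 9.** *There is a $\mathbf\Sigma^1_2$ set $\mathcal T\subseteq\mathbf L$ with the following properties.*

*(i) Distinct lists in $\mathcal T$ have no position in common.*

*(ii) If LM fails, then for all $M$ and $\eta\in(0,1)$, the lists of length $M$ in $\mathcal T$ form a thick set for $(\mu\times\mathrm{Bernoulli}(\eta))^M$.*

*Proof.* Let $(O_n)$ be a countable base of $\mathbf L$. For $c\in\mathbf C$, put $K_c=\mathbf L\setminus\bigcup_{n:c(n)=1}O_n$. Every closed set has this form. The relation
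$$\{(c,t): t\in K_c\text{ and all positions of }t\text{ lie in }B_c\}$$
is $\mathbf\Sigma^1_2$. Let $\varphi$ be a function obtained from it by (D3), and let $\mathcal T$ be the range of $\varphi$. This range is $\mathbf\Sigma^1_2$. Property (i) holds because the sets $B_c$ are disjoint.

For (ii), a Borel set of positive measure contains some $K_c$ of positive measure. By Observations 7 and 8, the set $(B_c\times\{0,1\})^M$ meets $K_c$. Hence $\varphi(c)$ is defined, and it lies in $\mathcal T\cap K_c$. ∎

Fix a Borel set $E\subseteq\mathbf L\times\mathbf C\times\mathbf C$ such that
$$t\in\mathcal T\iff\exists a\ \forall w\ \ (t,a,w)\notin E.$$
Call $(t,a)$ *valid* if $(t,a,w)\notin E$ for all $w$. We would like to have one hypothesis for each valid pair, but validity need not be a Borel condition. We therefore include a hypothesis for every pair and *let the adversary check validity*. A witness $w$ to invalidity will supply an adversarial point near every instance.

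**Parameters.** Let $\Theta=(\mathbf L\times\mathbf C)\cup\{*\}$, where $*$ is an isolated point. Fix a Borel map
$$\pi=(\pi_1,\pi_2):\mathbb R\to\Theta\times\mathbf C$$
that maps every nonempty open interval onto $\Theta\times\mathbf C$. To obtain one, choose pairwise disjoint Cantor sets, one in each rational interval. Map each of them onto $\Theta\times\mathbf C$ by a Borel isomorphism, and send all other points to a constant. Every fiber of $\pi$ or of $\pi_1$ is dense and has dense complement.

**Examples.** For $i\geq1$ and $s\in\Omega$, define the labeled examples
$$e_i(s,0)=(4i+s,\,0),\qquad e_i(s,1)=\begin{cases}(-4i-s,\,0)&\text{for }\mathcal H_1,\\ (4i-s,\,1)&\text{for }\mathcal H_2.\end{cases}$$
This is the only difference between the two constructions.

For a list $t$, let $R_t=\{e_i(s_i,b_i):i\le M\}$, and let $X_t\subseteq\mathbb R$ be the set of instances in $R_t$. These instances are at least $3$ apart. Let $f_t$ be the indicator of the union of the intervals $[x-1,x+1]$ with $(x,1)\in R_t$. For $\mathcal H_1$ we have $f_t\equiv0$.

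**Hypotheses.** For $\theta=(t,a)$, let $h_\theta$ be $f_t$ with its values flipped on the set
$$N_\theta=\big\{u:\ \pi_1(u)=\theta\ \text{ and }\ \big(\mathrm{dist}(u,X_t)>1\text{ or }\pi(u)\in E\big)\big\}.$$
Let $h_*$ be the indicator of $N_*=\{u<-1:\pi_1(u)=*\}$. In both constructions the map $(\theta,u)\mapsto h_\theta(u)$ is Borel. The device of giving each hypothesis its own private adversarial points is taken from Montasser et al. (2019).

**Observation 10.** *In both classes, the margin areas and loss regions are as follows.*

| Parameter | Instances outside the margin area | Examples with zero robust loss |
|---|---|---|
| $(t,a)$ valid | $X_t$ | $R_t$ |
| $(t,a)$ invalid | $\emptyset$ | $\emptyset$ |
| $*$ | $[0,\infty)$ | $[0,\infty)\times\{0\}$ |

*Moreover, the VC-dimensions are as stated in Theorem 4.*

*Proof.* Suppose that $\theta=(t,a)$ is invalid, with $(\theta,w)\in E$. Then $\pi^{-1}(\theta,w)\subseteq N_\theta\subseteq\pi_1^{-1}(\theta)$, so $N_\theta$ and its complement are dense. Every $\mathcal U(x)$ contains an open interval on which $f_t$ is constant, and $h_\theta$ takes both values there.

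Suppose that $\theta$ is valid. Then $N_\theta=\pi_1^{-1}(\theta)\cap O$, where $O=\{u:\mathrm{dist}(u,X_t)>1\}$. For $(x,y)\in R_t$, we get $h_\theta=f_t=y$ on $\mathcal U(x)$.

For $x\notin X_t$, the interval $\mathcal U(x)$ meets $O$. Otherwise, being connected, it would lie in one of the disjoint intervals $[x'-1,x'+1]$ with $x'\in X_t$, which forces $x=x'$. On the nonempty open set $\mathcal U(x)\cap O$, the hypothesis $h_\theta$ is the indicator of $\pi_1^{-1}(\theta)$, so it takes both values.

The last row holds because $N_*$ and its complement are dense in $(-\infty,-1)$, and $h_*$ vanishes elsewhere.

The members of $\mathcal H_1$ are indicators of the pairwise disjoint sets $N_\theta$, so $\mathrm{VC}(\mathcal H_1)=1$. The instance of $e_i(s,b)$ determines $s$. By Theorem 9(i), the sets $X_t$ with $t\in\mathcal T$ are therefore pairwise disjoint, and so are the sets $R_t$.

Thus each of the last two columns consists of a disjoint family and one further set. Such a collection cannot shatter three points. If it did, two of the three two-element subsets would be traces of distinct members of the disjoint family, although these subsets intersect. Taking complements preserves the VC-dimension. ∎

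### 3.3 Impossibility of learning when LM fails

Assume that LM fails. Given $M$ and $\eta$, let $P$ be the distribution of $e_i(s,b)$, where $i$ is uniform on $[M]$, $s\sim\mu$ and $b\sim\mathrm{Bernoulli}(\eta)$ are independent.

For a list $t$ of length $M$, let $P_t$ be uniform on $R_t$, and let $\beta(t)$ be the fraction of its bits that equal $1$. Since $P$ has no atoms, Observation 10 gives, for both classes,
$$\mathcal L^{\mathcal U}_P(h_*)=\eta,\qquad \mathcal L^{\mathcal U}_P(h_\theta)=1\ \ (\theta\neq *),\qquad \mathcal L^{\mathcal U}_{P_t}(\mathcal H_j)=0\ \ (t\in\mathcal T).\tag{1}$$
So $P$ and $P_t$ call for different outputs. A birthday argument shows that a learner cannot separate them.

**Observation 11.** *Fix $m$ and $\eta$, and let $M$ be sufficiently large. For every Borel set $G\subseteq Z^m$ with $P^m(G)\ge3/4$, there is a list $t\in\mathcal T$ of length $M$ with $P_t^m(G)>1/2$ and $\beta(t)\ge4\eta/5$.*

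*Proof.* Draw $t$ from $(\mu\times\mathrm{Bernoulli}(\eta))^M$. Then draw a sample from $P_t$ by choosing $m$ uniform indices in $[M]$. Given any distinct indices, this sample has the same law as a sample from $P$ with those indices. The indices are distinct with probability at least $1-m^2/M$. Hence the Borel function $t\mapsto P_t^m(G)$ has mean at least $3/4-m^2/M$.

This function is at most $1$, so it exceeds $1/2$ with probability at least $1/2-2m^2/M$. Also, $\beta(t)\ge4\eta/5$ with probability tending to $1$ as $M$ grows. For large $M$, the lists satisfying both conditions form a Borel set of positive measure. By Theorem 9(ii), this set meets $\mathcal T$. ∎

*Proof that (c) and (d) fail.* Suppose that a learner $\mathcal A$ succeeds with $\epsilon=1/20$ and $\delta=1/4$ on samples of size $m$. Take $\eta=1/4$, and take $M$ as in Observation 11. By (1), there is a Borel set $G$ with $P^m(G)\geq3/4$ such that
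$$\mathcal L^{\mathcal U}_P(\mathcal A(S))\le\tfrac14+\tfrac1{20}\qquad\text{for all }S\in G.\tag{2}$$
Choose $t\in\mathcal T$ with $P_t^m(G)>1/2$ and $\beta(t)\ge1/5$. We show that $\mathcal L^{\mathcal U}_{P_t}(\mathcal A(S))\ge1/10$ for all $S\in G$. As $P_t$ is realizable, this contradicts the guarantee of $\mathcal A$.

Consider first a proper learner for $\mathcal H_1$. By (1) and (2), it outputs $h_*$ on $G$. The examples with bit $1$ have negative instances, so $\mathcal L^{\mathcal U}_{P_t}(h_*)=\beta(t)\geq1/5$.

Now consider an arbitrary learner for $\mathcal H_2$. For a predictor $f$, let $\rho(f)$ be the fraction of $i\in[M]$ with $f(4i)=1$. The point $4i$ is an admissible perturbation of every example $e_i(s,b)$, and this example has label $b$. Therefore
$$\mathcal L^{\mathcal U}_P(f)\ge\tfrac34\rho(f)+\tfrac14(1-\rho(f))=\tfrac14+\tfrac12\rho(f),\qquad \mathcal L^{\mathcal U}_{P_t}(f)\ge\beta(t)-\rho(f).$$
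For $f=\mathcal A(S)$ with $S\in G$, the first inequality and (2) give $\rho(f)\le1/10$. The second then gives $\mathcal L^{\mathcal U}_{P_t}(f)\ge1/10$. This completes the proof of Theorem 4. ∎

**Remark 12.** The impossibility extends in three ways.

1. Randomization does not help. Observation 11 and the proof above are unchanged if $G$ is a Borel set of samples together with independent seeds in $[0,1]$.
2. An additional unlabeled sample, of any size depending on $\epsilon$ and $\delta$, does not help. It can be simulated by discarding labels.
3. For $\mathcal H_1$, no proper learner guarantees even $\kappa\,\mathcal L^{\mathcal U}_P(\mathcal H_1)+\epsilon$, for any constant $\kappa\ge1$. Take $\eta=1/(4\kappa)$ and $\epsilon=\eta/2$. By (1), the learner must again output $h_*$ on $G$, and $\beta(t)>\epsilon$.

## 4. Margin Oracles and Learning in ZFC

We now ask which changes to the problem remove the dependence on LM. All results in this section are theorems of ZFC. We write $\mathcal B_r$ for the perturbation type of open balls of radius $r>0$ in a metric that induces the topology of $X$.

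### 4.1 Using a margin oracle

A *margin oracle* returns $P(\mathrm{mar}_h)$ for any $h\in\mathcal H$. Ashtiani et al. (2020) introduced it as an idealization of unlabeled data, and showed that it gives proper learning in the robustly realizable case. For a simple loss class, it also gives agnostic learning, with no regularity assumption on the class.

**Theorem 13.** *Let $\mathcal U=\mathcal B_r$, and let $\mathcal H$ be any class whose loss class has VC-dimension at most $v$. With a margin oracle, $\mathcal H$ is properly agnostically learnable from $O\big((v+\log(1/\delta))/\epsilon^2\big)$ examples.*

*Proof.* Let $F_h=\mathrm{err}_h\setminus\mathrm{mar}_h$. We have $(x,y)\notin F_h$ exactly when $h(u)=y$ for some $u\in\mathcal B_r(x)$. Hence $F_h$ is closed. Moreover, the sets $F_h$ arise from the loss regions by flipping labels and taking complements, so they form a family of VC-dimension at most $v$.

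Write $\widehat P_S$ for the empirical measure. The learner returns a hypothesis that minimizes, up to $\epsilon$, the estimate
$$\widetilde{\mathcal L}(h)=P(\mathrm{mar}_h)+\widehat P_S(F_h)\qquad\text{of}\qquad \mathcal L^{\mathcal U}_P(h)=P(\mathrm{mar}_h)+P(F_h).$$

Since $F_h$ is closed, the set $\{S:\widehat P_S(F_h)<P(F_h)-\epsilon\}$ is open in $Z^m$. This space is second countable, so the union of these sets over $\mathcal H$ equals their union over a countable subclass. By (V2), the union has measure at most $\delta/2$. Outside it, $\mathcal L^{\mathcal U}_P(h)\le\widetilde{\mathcal L}(h)+\epsilon$ for all $h\in\mathcal H$.

Fix $h^\circ\in\mathcal H$ with loss within $\epsilon$ of the optimum. By Hoeffding's inequality, $\widetilde{\mathcal L}(h^\circ)\le\mathcal L^{\mathcal U}_P(h^\circ)+\epsilon$ with probability at least $1-\delta/2$. When both events hold, the output has excess loss at most $4\epsilon$. ∎

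If LM fails, $\mathcal H_2$ is thus properly learnable with a margin oracle, but not learnable at all from finite labeled and unlabeled samples. In particular, ZFC does not prove that unlabeled data can replace the oracle whenever the margin class has finite VC-dimension.

### 4.2 Tolerance, realizability and improper learning

Tolerance was introduced for certification by Ashtiani et al. (2020), and later for learning (Ashtiani et al., 2023). The learner's output is compared with the optimum under slightly larger perturbations.

**Theorem 14.** *Under the assumptions of Theorem 13, let $\mathcal V=\mathcal B_{r+\gamma}$ with $\gamma>0$. Without any oracle, there is a proper learner that achieves $\mathcal L^{\mathcal U}_P(\mathcal A(S))\le\mathcal L^{\mathcal V}_P(\mathcal H)+\epsilon$ with the same sample complexity.*

*Proof.* Let $Q\subseteq X$ be countable and dense. Consider the finite subsets of $Q\times\{0,1\}$ on which some member of $\mathcal H$ has zero $\mathcal B_{r+\gamma/2}$-robust loss. Choose one such member for each subset, and call the resulting countable class $\mathcal H_0$.

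If $q\in Q$ is within $\gamma/2$ of $x$, then $\mathcal U(x)\subseteq\mathcal B_{r+\gamma/2}(q)\subseteq\mathcal V(x)$. Given $h\in\mathcal H$ and $S$, round to $Q$ the examples on which $h$ has zero $\mathcal V$-robust loss. The member $h_0\in\mathcal H_0$ chosen for the rounded set satisfies $\mathcal L^{\mathcal U}_S(h_0)\le\mathcal L^{\mathcal V}_S(h)$.

The learner runs RERM over $\mathcal H_0$. The claim follows from (V2) for $\mathcal H_0$ and Hoeffding's inequality for one nearly $\mathcal V$-optimal $h$. ∎

**Theorem 15.** *Every Borel pair whose loss class has VC-dimension at most $v$ is properly learnable in the realizable case, from $O\big((v\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples.*

The learner breaks ties among robustly consistent hypotheses by the least ordinal in (D4); see Appendix A.1. So $\mathcal H_2$ is provably learnable in the realizable case, while its agnostic learnability is undecidable. The reduction from agnostic to realizable robust learning (David et al., 2016; Montasser et al., 2019) therefore needs an additional hypothesis in ZFC, even for Borel pairs.

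**Theorem 16.** *Let $\mathcal U=\mathcal B_r$. Every class of finite VC-dimension is agnostically learnable by an improper learner.*

Apart from measurability, this is the theorem of Montasser et al. (2019). Appendix A.2 shows that for open balls their argument can be made to work without any regularity assumption. Hence the two classes in Theorem 4 cannot be merged into one: $\mathcal H_1$ is always improperly learnable, and a class that defeats all learners must itself have infinite VC-dimension.

## 5. Conclusion

For Borel-parametrized classes, the principle that simple hypotheses and simple margins give proper robust learning is equivalent to the measurability of all $\mathbf\Sigma^1_2$ sets. For open balls, knowledge of the margin weights removes the need for this axiom, and finite unlabeled samples do not.

Our classes have very irregular decision regions, and some irregularity is necessary. If all sets $\mathcal U(x)\cap h_\theta^{-1}(y)$ are $\sigma$-compact, then $\Lambda$ is Borel by the Arsenin–Kunugui theorem (Kechris, 1995, 18.18). The set $\Delta$ of Section 3.1 is then analytic, and LM is not needed. This covers thresholded continuous predictors on $\mathbb R^d$ under norm-bounded perturbations. We leave open whether ZFC proves the conclusion of Theorem 16 for all Borel pairs of finite VC-dimension, without assuming open balls.

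## A. Proofs from Section 4

### A.1 Proof of Theorem 15

Choosing a consistent hypothesis that is least in a well-ordering is an idea of Pestov (2011). Boundedness was used in learning theory by Bousquet et al. (2021).

Let $R$ be the complement of $\Lambda$. It is coanalytic, so write $R=\bigcup_{\alpha<\omega_1}R_\alpha$ as in (D4). Given $S$, the learner finds the least $\alpha$ for which some $\theta$ satisfies $(\theta,z)\in R_\alpha$ for all $z\in S$, and returns such an $h_\theta$. If there is no such $\alpha$, it returns an arbitrary member of $\mathcal H$.

Let $\mathcal L^{\mathcal U}_P(\mathcal H)=0$. Choose parameters $\theta_j$ and Borel sets $Z_j$ such that $P(Z_j)\to1$ and $\{\theta_j\}\times Z_j\subseteq R$. By (D4), the union of these sets lies in a single $R_\alpha$. The Borel set $\bigcup_jZ_j^m$ has $P^m$-measure one. For $S$ in this set, the learner's parameter $\theta$ satisfies $(\theta,z)\in R_\alpha$ for all $z\in S$.

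Now put
$$\Delta=\{(S,S'):\exists\theta\text{ with }(\theta,z)\in R_\alpha\text{ for all }z\in S\text{ and }\mathcal L^{\mathcal U}_{S'}(h_\theta)\ge\epsilon/2\}.$$
The first condition is Borel and the second is analytic. So $\Delta$ is analytic, and hence measurable.

On a fixed pair, the loss class has at most $(2em/v)^v$ patterns. For a pattern to witness that a swap lies in $\Delta$, it must contain at least $\epsilon m/2$ losses, and the swap must put all of them in the second sample. This happens for at most a $2^{-\epsilon m/2}$ fraction of the swaps. At the stated sample size we have $(2em/v)^v2^{-\epsilon m/2}\le\delta/2$, so Observation 5 applies.

Finally, suppose that $S\in\bigcup_jZ_j^m$ and that the output has true robust loss above $\epsilon$. For $m\ge8/\epsilon$, Chebyshev's inequality shows that $\Delta_S$ has measure at least $1/2$. By Observation 5, with probability at least $1-\delta$ this does not occur. ∎

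### A.2 Proof of Theorem 16

Let $d=\mathrm{VC}(\mathcal H)$, and enumerate a countable dense set $Q\subseteq X$. Let $\mathcal G$ be the closure of $\{h|_Q:h\in\mathcal H\}$ in $\{0,1\}^Q$. It is compact and has VC-dimension at most $d$.

Say that $g\in\{0,1\}^Q$ *fits* $(x,y)$ if $g=y$ on $Q\cap\mathcal U(x)$. This relation is closed in $(g,x,y)$. If $h$ has zero robust loss on an example, then $h|_Q$ fits it. Conversely, define $\bar g(u)=1$ exactly when $u$ has an open neighborhood $O$ with $g=1$ on $O\cap Q$. Then $\bar g$ is the indicator of an open set. Since $\mathcal U(x)$ is open and $Q$ is dense, $\bar g$ has zero robust loss on every example that $g$ fits.

For a tuple $I$ of examples, let $g_I$ be the lexicographically least member of $\mathcal G$ that fits all of them, or a fixed member if there is none. For every cylinder in $\{0,1\}^Q$, compactness shows that the tuples fitted by some member of $\mathcal G$ in that cylinder form a closed set. Hence $I\mapsto g_I$ is Borel.

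We now run the compression argument of Montasser et al. (2019). We claim that there are $k$ and $n$, depending only on $d$, with the following property. Whenever some $g^\circ\in\mathcal G$ fits a nonempty finite set $S'$, there are $I_1,\dots,I_n\in(S')^k$ such that the majority vote of $g_{I_1},\dots,g_{I_n}$ fits $S'$.

To prove this, let $Q'$ be the set of points of $Q$ that lie in a perturbation set of $S'$. Take any finitely supported distribution on $Q'$. By the $\epsilon$-net theorem (Haussler & Welzl, 1987), there are $k=O(d+1)$ points of $Q'$ such that every $g\in\mathcal G$ that agrees with $g^\circ$ on them also agrees with $g^\circ$ on mass at least $2/3$. This applies to $g_I$, for any $I\in(S')^k$ whose perturbation sets cover these points.

There are only finitely many tuples $I$. The minimax theorem therefore gives a distribution over them under which $g_I(q)=g^\circ(q)$ with probability at least $2/3$, for every $q\in Q'$. The sets $\{I:g_I(q)=1\}$ form a family of VC-dimension less than $2^{d+1}$ (Assouad, 1983). By (V2), some $n=O(2^d)$ tuples approximate all their probabilities within $1/7$. The majority vote of these tuples equals $g^\circ$ on $Q'$, which proves the claim.

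Given $S$ of size $m$, the learner forms the $m^{kn}$ majority votes indexed by $[m]^{kn}$. It selects a vote $g$ that fits the most examples and returns $\bar g$.

Each vote is a Borel function of at most $kn$ sample points, and the remaining points are independent of it. We may thus apply Fubini's theorem, Hoeffding's inequality and a union bound. With probability at least $1-\delta/2$, the empirical and true weights of the examples that a vote fits differ by
$$O\left(\sqrt{\frac{kn\log m+\log(1/\delta)}{m}}\right),$$
simultaneously for all votes.

Fix a nearly optimal $h^\circ\in\mathcal H$. By the claim, the selected vote fits at least a $1-\mathcal L^{\mathcal U}_S(h^\circ)$ fraction of $S$. Hoeffding's inequality for $h^\circ$ completes the proof. ∎
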